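\documentclass[runningheads]{llncs}

\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{Posterior Adaptation Without Perron--Frobenius}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Posterior Adaptation Without Perron--Frobenius}
\institute{}
\maketitle

\begin{abstract}
A classifier can be adapted to new class priors once its likelihoods are known up to scale. Davis used Perron--Frobenius theory to prove that any positive posteriors and priors determine such likelihoods uniquely, and that they form the dominant eigenvector of an associated matrix. We derive the whole result from one coordinate equation, using only finite sums. One case of the equation is the classical division of posteriors by priors. The other case shows that each remaining eigenvalue is one minus a weighted average of the priors. The proof also gives a sharp spectral gap and extends to posteriors that contain zeros.
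\end{abstract}

\section{Introduction}

Many classifiers report a posterior $P(C_i|T)$ for each class $C_i$ of a test example $T$, but keep no model of the likelihoods $P(T|C_i)$. Their output still depends on the training priors $P(C_i)$ through Bayes' Rule
\begin{equation}
P(C_i|T)=\frac{P(T|C_i)P(C_i)}{\sum_j P(T|C_j)P(C_j)}
\label{eqn:bayes}
\end{equation}
and so it needs correcting when the priors change.

The standard correction divides each posterior by its old prior, multiplies by the new prior, and normalizes. It is discussed for neural networks in \cite{Richard} and appears as textbook material in \cite[Sect.~1.5.4]{Bishop}. In \cite{Saerens}, it underlies an EM procedure for estimating unknown priors. A two-line derivation is given in \cite[Sect.~2.2]{Sipka}.

In \cite{Davis}, Davis instead treats the likelihoods as the unknowns of a linear system built from arbitrary positive posteriors and priors. His theorem says that an exact positive solution exists, that it is unique up to scale, and that it is the dominant eigenvector of a related matrix (which is how his algorithm finds it). The proof shifts the system to a positive matrix and invokes the Perron--Frobenius theorem \cite{Meyer}. It then identifies the largest eigenvalue by applying row-sum bounds to the transpose.

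We prove all of these conclusions from a single equation, with no theory of positive matrices. The formula for the likelihoods is not ours. For existence and uniqueness alone, our argument is the classical division together with a substitution, and we do not claim to shorten that step. The division says nothing about dominance, however, and the only earlier proof of the complete theorem known to us is the one in \cite{Davis}. Our contribution is to obtain the rest of the theorem by summing the same equation twice.

\section{Approach}

For $n$ classes, abbreviate the priors by $\pi_i=P(C_i)$ and the estimated posteriors by $p_i=P(C_i|T)$. As in \cite{Davis}, the only assumptions are
\begin{equation}
\pi_i>0,\qquad p_i>0,\qquad \sum_i\pi_i=\sum_i p_i=1
\end{equation}
Write $x_i$ for the unknown $P(T|C_i)$. Clearing the denominator in Eqn.~\ref{eqn:bayes} gives Davis's system $M\vec x=\vec 0$, where
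\begin{equation}
(M\vec x)_i=s\,p_i-\pi_i x_i,\qquad s=\sum_j\pi_jx_j
\label{eqn:M}
\end{equation}
That is, $M_{i,i}=(p_i-1)\pi_i$, and $M_{i,j}=p_i\pi_j$ for $j\neq i$. A positive $\vec x$ has $s>0$, so it solves this system exactly when it satisfies Eqn.~\ref{eqn:bayes}.

Let $A=M+I$, and let $\vec v$ be the positive vector with entries $v_i=p_i/\pi_i$. We will prove Davis's theorem in the following explicit form.
\begin{enumerate}
\item[(a)] {\em The solutions of $M\vec x=\vec 0$ are exactly the multiples of $\vec v$. Hence positive likelihoods exist and are unique up to scale.}
\item[(b)] {\em The vector $\vec v$ is an eigenvector of $A$ for the simple eigenvalue $1$. Every other eigenvalue has absolute value less than $1$ and has no positive eigenvector.}
\end{enumerate}

\subsection{Proof of a unique, dominant solution}

Let the scalar $t$ and the vector $\vec x$ be complex. By Eqn.~\ref{eqn:M}, the relation $A\vec x=(1-t)\vec x$, or equivalently $M\vec x=-t\vec x$, reads
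\begin{equation}
(\pi_i-t)\,x_i=s\,p_i\qquad\mbox{for all } i
\label{eqn:key}
\end{equation}

First take $t=0$. Then Eqn.~\ref{eqn:key} says that $\vec x=s\vec v$. The vector $\vec v$ itself satisfies this, since it has $s=\sum_j p_j=1$. This proves (a).

Now take $t\neq0$ and $\vec x\neq\vec 0$. Summing Eqn.~\ref{eqn:key} gives $s-t\sum_i x_i=s$. Thus $\sum_i x_i=0$, and $\vec x$ is not positive. Summing again, after multiplying by $\overline{x_i}/p_i$, gives
\begin{equation}
\sum_i(\pi_i-t)\,\frac{|x_i|^2}{p_i}=s\sum_i\overline{x_i}=0
\label{eqn:average}
\end{equation}
So {\em $t$ is a weighted average of the priors}, with weights proportional to $|x_i|^2/p_i$. The eigenvalue $1-t$ is therefore real, and
\begin{equation}
0\;\leq\;1-\max_i\pi_i\;\leq\;1-t\;\leq\;1-\min_i\pi_i\;<\;1
\label{eqn:gap}
\end{equation}

Finally, the eigenspace for $1$ is the line through $\vec v$, by (a). If $1$ were a repeated eigenvalue, there would be a generalized eigenvector $\vec y$ with $M\vec y=\vec v$. But the entries of $M\vec y$ sum to zero by Eqn.~\ref{eqn:M}, while those of $\vec v$ are positive. This proves (b). \qed

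\subsection{Relationship to General Matrix Methods}

The matrix $M$ is diagonal plus rank one. Reading the eigenvalue problem of such a matrix one coordinate at a time is standard \cite{Golub}. The step to Eqn.~\ref{eqn:average} is borrowed from the familiar proof that Hermitian matrices have real eigenvalues \cite{Meyer}. One could also reach (b) by rescaling $M$ to a symmetric matrix and quoting the rank-one interlacing theorem (see \cite{Golub}). Here $\sum_i x_i=0$ cancels the rank-one term, so neither that theorem nor Perron--Frobenius is needed.

The direct argument also yields more than is stated in \cite{Davis}. By Eqn.~\ref{eqn:gap}, the spectrum of $A$ is real and the gap below its top eigenvalue is at least $\min_i\pi_i$, whatever the test example. The bound is attained for equal priors, where the upper and lower estimates coincide.

Furthermore, zero posteriors may be allowed, although $A$ is then no longer a positive matrix. Statements (a) and (b) still hold, with $\vec v$ and the likelihoods now nonnegative and nonzero. Only Eqn.~\ref{eqn:average} divides by $p_i$. If some index has $p_i=0$ and $x_i\neq0$, then Eqn.~\ref{eqn:key} gives $t=\pi_i$, and Eqn.~\ref{eqn:gap} follows at once. Otherwise $x_i=0$ wherever $p_i=0$, and Eqn.~\ref{eqn:average} holds with those indices omitted.

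\subsection{Resulting Update Procedure}

Given new priors $\hat\pi_i>0$, insert any positive solution $\alpha\vec v$ into Bayes' Rule. The factor $\alpha$ cancels and leaves
\begin{equation}
\hat P(C_i|T)=\frac{p_i\,\hat\pi_i/\pi_i}{\sum_j p_j\,\hat\pi_j/\pi_j}
\label{eqn:update}
\end{equation}
By (b), the dominant eigenvector computed in \cite{Davis} is a multiple of $\vec v$. That procedure therefore always returns the standard correction of \cite{Richard,Saerens}, which takes $O(n)$ operations and requires no matrix.

\section{Example}

To illustrate both cases of the proof, take three classes with priors $(.6,.3,.1)$ and a test example with posteriors $(.3,.5,.2)$. Then
\begin{equation}
A=\begin{bmatrix}.58&.09&.03\\ .30&.85&.05\\ .12&.06&.92\end{bmatrix},
\qquad
\vec v=\frac16\begin{bmatrix}3\\10\\12\end{bmatrix}
\end{equation}
and multiplication confirms that $A\vec v=\vec v$.

The other eigenvectors are $(6,-5,-1)$ and $(1,5,-6)$, with eigenvalues $.5$ and $.85$. Both vectors sum to zero, and both eigenvalues lie in the interval $[.4,.9]$ given by Eqn.~\ref{eqn:gap}. For the first vector, the weights in Eqn.~\ref{eqn:average} are $(120,50,5)$, and indeed
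\begin{equation}
t=\frac{120(.6)+50(.3)+5(.1)}{175}=.5
\end{equation}

If the three classes later become equally common, Eqn.~\ref{eqn:update} gives the posteriors $(.12,.40,.48)$. The most probable class changes from $C_2$ to $C_3$.

\section{Summary}

We gave an elementary proof of Davis's likelihood recovery theorem, including its eigenvector characterization. At eigenvalue $1$, the eigenvector equation is the classical division of posteriors by priors. At any other eigenvalue, two summations show that the distance below $1$ is an average of the priors. These steps replace Perron--Frobenius theory, supply an explicit spectral gap, and cover classifiers that assign zero probability to some classes.

\begin{thebibliography}{7}

\bibitem{Bishop}
Bishop, C.: Pattern Recognition and Machine Learning. Springer, New York (2006)

\bibitem{Davis}
Davis, J.: Posterior adaptation with new priors. arXiv:2007.01386 (2020)

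\bibitem{Golub}
Golub, G.H.: Some modified matrix eigenvalue problems. SIAM Review \textbf{15}(2), 318--334 (1973)

\bibitem{Meyer}
Meyer, C.: Matrix Analysis and Applied Linear Algebra. SIAM, Philadelphia, PA (2000)

\bibitem{Richard}
Richard, M.D., Lippmann, R.P.: Neural network classifiers estimate Bayesian a posteriori probabilities. Neural Computation \textbf{3}(4), 461--483 (1991)

\bibitem{Saerens}
Saerens, M., Latinne, P., Decaestecker, C.: Adjusting the outputs of a classifier to new a priori probabilities: A simple procedure. Neural Computation \textbf{14}(1), 21--41 (2002)

\bibitem{Sipka}
\v{S}ipka, T., \v{S}ulc, M., Matas, J.: The hitchhiker's guide to prior-shift adaptation. In: WACV (2022). arXiv:2106.11695

\end{thebibliography}

\end{document}
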